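\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Scattering Statistics Determine the Law of a Stationary Point Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the expected scattering moments built from Gabor-type filters and the complex modulus determine the law of every stationary simple point process of finite intensity, up to reflection. No parametric form, mixing, or higher moment is assumed, and the filters may be arbitrarily small. On the line this holds for every continuous, compactly supported, nonnegative window, and the dyadic dilations of two filters suffice. In higher dimensions it holds for radial and for generic windows, but can fail for separable ones. We also treat random measures and signed charges, show that two layers suffice for a generic smooth window, and prove that synthesis by matching scattering moments is consistent.
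\end{abstract}

\section{Introduction}

Convolutional neural networks (CNNs) are often used to summarize a random signal by the spatial averages of their feature maps. The scattering transform \cite{Mallat} models this procedure with fixed filters and the complex modulus as its only nonlinearity. Its expected outputs, the scattering moments, have been used to analyze intermittent processes \cite{BMBM}, to learn geometric features of wireless networks \cite{BBMZ}, and, together with related statistics, to synthesize textures and point patterns \cite{BM,BBMZ2}. In these applications the moments stand in for the law of the process, so one would like to know what they lose. Brochard, B{\l}aszczyszyn, Mallat, and Zhang \cite[footnote 1]{BBMZ} recorded as unknown whether scattering moments of all orders characterize the distribution of a point process.

The existing results recover particular parameters. Bruna, Mallat, Bacry, and Muzy \cite{BMBM} computed the asymptotics of wavelet scattering moments for Poisson and self-similar processes. Perlmutter, He, and Hirn \cite{PHH}, whose work is our starting point, replaced wavelets by Gabor-type filters with independent scale $s$ and frequency $\xi$. In the regime $s\to0$, $s\xi\to L$, they extracted information about the intensity and the charges of an inhomogeneous, compound Poisson process, and they proposed synthesis as a further use of these measurements. Gabor measurements of certain deterministic sparse signals are injective up to symmetries \cite{PHIH}, and scattering of stationary processes with general filters is developed in \cite{CKK}. With a different kind of measurement, \cite{FFGM} identifies the Poisson process under a Palm domination condition. None of these results identifies an arbitrary point process.

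In this paper, we answer the identification question for the filters of \cite{PHH}. We show that a countable family of scattering moments, with exponent one in every layer, determines the law of any stationary simple point process of finite intensity up to reflection. The correlation functions of such a process need not even exist. Our main observation is that in the regime $s\to0$, $s\xi=L$, a layer acts on a smooth positive field $F$ as a short step of two competing heat flows, one for $F$ and one for $\log F$. These flows do not commute, and we prove that their commutators produce enough statistics to recover the law. Lie brackets have been used to prove interpolation theorems for deep networks on finite-dimensional spaces \cite{CLT}, and equivariant versions of the dynamical viewpoint appear in \cite{LLS}. Here the state space is infinite-dimensional, there is one channel and no bias, and only the mean of the output is observed.

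Section \ref{sec:moments} defines the moments. Section \ref{sec:main} states the identification theorems, and Section \ref{sec:synthesis} applies them to synthesis. Section \ref{sec:examples} illustrates the role of the hypotheses, and Section \ref{sec:conclusion} lists what remains open. The proofs are in the appendix.

\section{Expected Scattering Moments}
\label{sec:moments}

A \emph{window} is a continuous, compactly supported function $w\geq0$ on $\R^d$ with $\int w=1$. We write $w_s(t)=s^{-d}w(t/s)$ and $\widehat w(L)=\int w(t)e^{iL\cdot t}\,dt$. Up to normalization, the filters of \cite{PHH} are
\[
g_\gamma(t)=w_s(t)e^{i\xi\cdot t},\qquad \gamma=(s,\xi)\in(0,\infty)\times\R^d .
\]
Let $Y$ be a stationary random signed measure with $\E|Y|([0,1]^d)<\infty$. For a path $\bg=(\gamma_1,\dots,\gamma_m)$, the scattering moment of order $m$ is
\[
SY(\bg)=\E\big[U[\bg]Y(0)\big],\qquad
U[\bg]Y=\big|g_{\gamma_m}\ast\cdots\ast|g_{\gamma_2}\ast|g_{\gamma_1}\ast Y||\cdots\big| .
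\]
A random field is identified with the measure of which it is the density. If the law of $Y$ is only $T$-periodic, shifting $Y$ by a uniform vector in $[0,T]^d$ makes it stationary, and for $m\le2$ we obtain the invariant moments of \cite{PHH} with $p=p'=1$.

Translating a filter does not change $SY$, so we assume $\int t\,w(t)\,dt=0$ unless a support is prescribed. Let $\check Y(B)=Y(-B)$, and let $Y^\sym$ equal $Y$ or $\check Y$ according to an independent fair coin. If $w$ is even, then $g_\gamma(-t)=\overline{g_\gamma(t)}$, and hence
\begin{equation}\label{eq:reflect}
SY=S\check Y=SY^\sym .
\end{equation}

We will need only finitely many values of $L=s\xi$. Put $\kappa=\log|\widehat w|$. We call a finite set $\cL\subset\{\widehat w\neq0\}$ \emph{admissible} if $0\in\cL$ and the pairs
\begin{equation}\label{eq:pairs}
\big(\nabla^2\kappa(L),\ \nabla\kappa(L)\nabla\kappa(L)^{T}\big),\qquad L\in\cL,
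\end{equation}
span the space of all pairs of real symmetric $d\times d$ matrices. We call $w$ \emph{nondegenerate} if it has an admissible set. It then has one with $d(d+1)$ elements.

\begin{proposition}\label{prop:windows}
If $d=1$, every window is nondegenerate, and $\{0,L\}$ is admissible for all $L$ outside a discrete set. In any dimension, radial windows are nondegenerate, and the nondegenerate windows are open and dense, in the uniform norm, among the windows supported in $[0,1]^d$.
\end{proposition}

Given an admissible set $\cL$ and any integer $j_0$, our filter bank is
\[
\cG=\big\{(2^{-j},2^jL):\ j\geq j_0,\ L\in\cL\big\}.
\]
Since $j_0$ is arbitrary, all of these filters can be made as small as we wish.

\section{Scattering Moments of Stationary Point Processes}
\label{sec:main}

\subsection{Identification by Small Filters}

Scattering moments are expectations of functionals that scale linearly with the input. Call a measurable functional $\Psi$ on nonnegative Radon measures, with values in $[0,\infty]$, \emph{homogeneous} if $\Psi(0)=0$ and $\Psi(c\mu)=c\Psi(\mu)$ for $c>0$. For nonnegative random measures, write
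\[
M\approx M'\quad\text{if}\quad \E\Psi(M)=\E\Psi(M')\ \text{ for every homogeneous }\Psi .
\]
This is the zonoid equivalence of \cite{MSS}, stated for measures. Our main theorem says that scattering moments lose nothing beyond this equivalence and reflection.

\begin{theorem}\label{thm:main}
Let $w$ be nondegenerate, and let $M,M'$ be stationary nonnegative random measures on $\R^d$ with finite intensities. If
\begin{equation}\label{eq:equal}
SM(\bg)=SM'(\bg)\quad\text{for every finite path $\bg$ in $\cG$,}
\end{equation}
then $M^\sym\approx M'^{\,\sym}$. If $w$ is even, the converse holds. If $d=1$ and $w$ is not even, then \eqref{eq:equal} is equivalent to $M\approx M'$.
\end{theorem}

On the line, this describes exactly the information in the scattering moments for every window. If a realization reveals its own normalization, either because its atoms have mass one or because its density is deterministic, we obtain equality in distribution, denoted by $=_d$.

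\begin{theorem}\label{thm:points}
Let $w,M,M'$ be as in Theorem \ref{thm:main}, and assume \eqref{eq:equal}.
\begin{enumerate}
\item[(a)] If $M$ and $M'$ are simple point processes, then $M^\sym=_dM'^{\,\sym}$.
\item[(b)] If $M$ and $M'$ are ergodic, then $M'=_dM$ or $M'=_d\check M$.
\end{enumerate}
In both cases, if $d=1$ and $w$ is not even, then $M'=_dM$.
\end{theorem}

Ergodic laws are extreme among stationary laws, so (a) implies that a homogeneous Poisson process is the only stationary simple point process with its scattering moments. Part (b) covers ergodic nonnegative random fields with finite mean, and thus the usual models of image textures.

To indicate the mechanism, let $F$ be the convolution of $M$ with a Gaussian, which is a limit of unmodulated layers, and let $u=\log F$. Up to a translation and a constant factor, the layer with $\gamma=(s,L/s)$ maps $u$ to $u+s^2q_L+\mathcal O(s^3)$, where
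\begin{equation}\label{eq:q}
q_L=-\frac12\sum_{i,j}\Big(\kappa_{ij}(L)\,(u_{ij}+u_iu_j)+\kappa_i(L)\kappa_j(L)\,u_{ij}\Big)
\end{equation}
and subscripts denote partial derivatives. Admissibility says that the $q_L$ span all of the $u_{ij}$ and $u_iu_j$. The central step, Lemma \ref{lem:algebra}, shows that their Lie brackets generate every reflection-invariant polynomial in the derivatives of $u$ of order at least two, up to powers of $u_{11}$ and $u_{111}$. Those powers can then be removed by a moment argument. No higher moments of $M$ are needed, because the derivatives of $u$ have moments of all orders once the probability measure is weighted by $F(0)$.

\subsection{Point Processes with Signed Charges}

We next consider $Y=\sum_jA_j\delta_{t_j}$, where $\{t_j\}$ is locally finite and the nonzero real charges $A_j$ may depend on each other and on the points. We call $w$ a \emph{bump} if it is radial and $C^\infty$, is positive and real analytic on an open ball, and vanishes outside that ball. The window used in the experiments of \cite{PHH} is a bump after centering and normalization.

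\begin{theorem}\label{thm:signed}
Let $w$ be a bump, and let $Y,Y'$ be stationary ergodic processes of this form, with $\E|Y|([0,1]^d)$ and $\E|Y'|([0,1]^d)$ finite. Suppose $SY(\bg)=SY'(\bg)$ whenever $\gamma_1=(2^j,0)$ for an integer $j\geq0$ and $\gamma_2,\dots,\gamma_m\in\cG$. Then $Y'$ has the law of one of $Y$, $-Y$, $\check Y$, $-\check Y$.
\end{theorem}

A compound Poisson process with periodic intensity and integrable charges is stationary and ergodic after a uniform shift. Thus its invariant scattering moments determine its shifted law up to sign and reflection, even among non-Poisson competitors.

\subsection{Second-Order Scattering Moments}

Theorem \ref{thm:main} uses small filters and many layers. If all scales and frequencies are available, then the second-order moments of \cite{PHH} already suffice for most windows in the sense of Baire category.

\begin{theorem}\label{thm:two}
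In the space of $C^\infty$ windows supported in $[0,1]^d$, with the $C^\infty$ topology, a dense $G_\delta$ set of windows has the following property. Whenever $M,M'$ are stationary nonnegative random measures of finite intensity and $SM(\gamma,\gamma')=SM'(\gamma,\gamma')$ for all $\gamma,\gamma'$, we have $M\approx M'$. If in addition both are simple point processes, or both are ergodic, then $M=_dM'$.
\end{theorem}

The proof is independent of Lemma \ref{lem:algebra}. It is a category argument of the kind used for universal families \cite{GE}, and it says nothing about a prescribed window.

\section{Consistency of Scattering Synthesis}
\label{sec:synthesis}

Synthesis algorithms such as those of \cite{BM,BBMZ2} search for a configuration on a large torus whose empirical statistics are close to those of a target. The periodic extension of a configuration, shifted uniformly, is a stationary random measure, and its expected scattering moments are the empirical moments of the configuration. The next theorem therefore applies to any algorithm that matches our moments, however it chooses among the solutions.

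\begin{theorem}\label{thm:synthesis}
Let $w$ be nondegenerate. Let $M,M_1,M_2,\dots$ be stationary nonnegative random measures with locally finite second moments, and let $M$ be ergodic. Suppose that $SM_n(\bg)\to SM(\bg)$ for every finite path in $\cG$, and that
\begin{equation}\label{eq:energy}
\limsup_{n\to\infty}\E|w\ast M_n(0)|^2\leq\E|w\ast M(0)|^2 .
\end{equation}
Then $M_n^\sym\to M^\sym$ in distribution for the vague topology.
\end{theorem}

Condition \eqref{eq:energy} involves a single first-order moment with $p=2$. Since there are countably many paths, it follows that any prescribed accuracy in the symmetrized law is guaranteed by matching finitely many moments to a positive tolerance.

\section{Illustrations}
\label{sec:examples}

\noindent\textbf{Separable windows:}
Let $d=2$ and $w(t_1,t_2)=\omega(t_1)\omega(t_2)$, where $\omega$ is an even window. Let $N_1,N_2$ be independent uniform shifts of the periodic set $\{0,1,3\}+7\mathbb Z$. Every layer maps a product to a product, so by \eqref{eq:reflect} the ergodic point processes $N_1\times N_2$ and $\check N_1\times N_2$ have the same scattering moments for all orders, scales, and frequencies. The cyclic gap sequences $(1,2,4)$ and $(4,2,1)$ differ, so the two laws are neither equal nor reflections of each other. Hence nondegeneracy cannot simply be omitted.

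\medskip
\noindent\textbf{Random amplitudes:}
If $c\geq0$ is independent of $M$ and $\E c=1$, then $S(cM)=SM$. This is why Theorem \ref{thm:main} is stated with $\approx$, and why Theorem \ref{thm:synthesis} needs a condition such as \eqref{eq:energy}.

\medskip
\noindent\textbf{Depth and modulation:}
Paths in $\cG$ of length at most $m$ have receptive fields of diameter at most some $R_m$. If the points of $N$ are more than $R_m$ apart and have intensity $\lambda$, then $SN(\bg)=\lambda\|U[\bg]\delta_0\|_1$ for all such paths. Thus no fixed depth suffices in Theorem \ref{thm:main}. Also, every moment of $N$ with $\xi=0$ in all layers equals $\lambda$, so a modulated filter is necessary.

\section{Conclusion}
\label{sec:conclusion}

Gabor scattering moments are a complete description of a stationary simple point process up to reflection, and matching them is a consistent way to synthesize an ergodic one. Our results are qualitative, and it would be useful to know how many moments a given accuracy requires. Two identification questions also remain. We do not know whether bounded depth with unrestricted scales suffices for a standard window such as a bump. Moreover, our proof uses filters with nonzero mean, so it does not settle the question of \cite{BBMZ} for cascades consisting only of zero-mean wavelets.

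\appendix

\section{Proof of Proposition \ref{prop:windows}}

If $d=1$, the pair \eqref{eq:pairs} at $L=0$ is $(-\int t^2w,\,0)$. So $\{0,L\}$ is admissible whenever $\widehat w(L)\neq0$ and $\kappa'(L)\neq0$. This excludes only a discrete set, because $|\widehat w|^2$ is analytic and not constant.

If $w$ is radial, then $\kappa(L)=k(|L|^2)$ near $0$, with $k$ analytic, $k(0)=0$, and $k'(0)=-a<0$. Suppose that a pair of symmetric matrices $(A,B)$ is orthogonal to \eqref{eq:pairs} for all small $L$. Then
\[
2k'\operatorname{tr}A+4k''L^TAL+4(k')^2L^TBL=0 .
\]
Setting $L=0$ gives $\operatorname{tr}A=0$. If $A\neq0$, choose a unit vector $e$ with $e^TAe\neq0$. Taking $L=te$ gives $k''=c(k')^2$ for a constant $c$. Hence, near $t=0$, the function $\widehat w(te)$ equals $e^{-at^2}$ or $(1+cat^2)^{-1/c}$. But it is entire, of exponential type, and bounded on $\R$. The first candidate is not of exponential type, and the second is entire only when it is a nonconstant polynomial. Thus $A=0$, and then $B=0$. So the pairs span, and finitely many of them suffice.

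Nondegeneracy is witnessed by a nonzero determinant of size $d(d+1)$, so it is an open condition. For density, let $w^*$ be a translate of a radial window supported in the cube. The determinant that witnesses its nondegeneracy, evaluated at $(1-\theta)w+\theta w^*$, is a rational function of $\theta$ that is nonzero at $\theta=1$. Hence these windows are nondegenerate for all but finitely many $\theta\in[0,1]$. \qed

\section{Proof of Theorem \ref{thm:main}}

The converse statements follow from \eqref{eq:reflect} and the homogeneity of $\mu\mapsto U[\bg]\mu(0)$. We therefore assume \eqref{eq:equal}. Objects built from $M'$ carry a prime. A single unmodulated layer shows that $M$ and $M'$ have the same intensity $\lambda$, and we may assume $\lambda>0$.

\subsection{Gaussian Smoothing}

An invertible linear change of variables, applied to $M,M',w$ and dually to $\cL$, preserves both \eqref{eq:equal} and admissibility. So we may assume that $w$ has identity covariance matrix, and we remain free to rotate the coordinates.

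Let $\varphi$ be the standard Gaussian density and $F=\varphi\ast M$. Let $h_j$ be the $4^j$-fold convolution power of $w_{2^{-j}}$. The local limit theorem for bounded densities \cite[Theorem 19.1]{BR} gives $h_j\to\varphi$ uniformly, and hence in $L^1$ by Scheff\'e's lemma. Since $M\geq0$, the field $h_j\ast M$ is the output of $4^j$ unmodulated layers. Since $\|g_\gamma\|_1=1$,
\[
|S(h_j\ast M)(\bg)-SF(\bg)|\leq\lambda\|h_j-\varphi\|_1 .
\]
Therefore
\begin{equation}\label{eq:equalF}
SF(\bg)=SF'(\bg)\quad\text{for every finite path $\bg$ in $\cG$.}
\end{equation}

Define a probability measure $\mathbb P^\circ=\lambda^{-1}F(0)\,\mathbb P$, with expectation $\E^\circ$. It is carried by $\{M\neq0\}$. On that event define a random probability measure $\pi$ and a function $f$ by
\begin{equation}\label{eq:pi}
\pi(dy)=\frac{\varphi(y)M(dy)}{F(0)},\qquad
f(x)=\frac{F(x)}{F(0)}=e^{-|x|^2/2}\int e^{x\cdot y}\,\pi(dy).
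\end{equation}
For measurable $h\geq0$ and homogeneous $\Psi$ we have
\begin{align}
\E^\circ\int h\,d\pi&=\int h(y)\varphi(y)\,dy,\label{eq:mean}\\
\E\Psi(M)&=\lambda\,\E^\circ\Psi(\pi/\varphi).\label{eq:recover}
\end{align}
By \eqref{eq:mean} and Jensen's inequality, $\int e^{R|y|}\pi(dy)$ has moments of all orders under $\mathbb P^\circ$, for every $R$. The same is then true of every $C^n$ norm of $f$ on a ball. In particular $u=\log F$ is real analytic on $\R^d$, and each $\partial^\alpha u(0)$ with $|\alpha|\geq1$ has moments of all orders. By \eqref{eq:pi}, these derivatives are the cumulants of $\pi$ minus those of $\varphi$, as in Tweedie's formula \cite{Efron}.

\begin{lemma}\label{lem:direction}
After a rotation of the coordinates, $\mathbb P^\circ$-almost surely either $u$ is constant or $\partial_1^2u(0)\,\partial_1^3u(0)\neq0$, and the same holds for $u'$.
\end{lemma}

\begin{proof}
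It suffices to work under $\mathbb P(\,\cdot\mid M\neq0)$, where $u$ is stationary. For each $e\in\R^d$, stationarity gives
\begin{equation}\label{eq:sublinear}
u(ke)/k\to0\quad\text{in probability as }k\to\infty .
\end{equation}
Applying this to rational $e$ shows that, almost surely, if $u$ is a polynomial then it is constant. If $u$ is not a polynomial, its third derivative tensor is nonzero somewhere, so the unit vectors $e$ with $\partial_e^3u\equiv0$ form a null set. By Fubini's theorem there is a deterministic unit vector $e$ such that, for both fields, almost surely either $u$ is constant or $\partial_e^3u\not\equiv0$. Rotate so that $e=e_1$. In the second case $\partial_1^2u\,\partial_1^3u$ is a nonzero analytic function, so its zero set has Lebesgue measure zero. By stationarity and Fubini's theorem, that set almost surely misses the origin.
\end{proof}

\subsection{Small-Scale Asymptotics}

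We use the standard formalism of evolutionary vector fields \cite[Chapter 5]{Olver}. Let $\cR$ be the ring of real polynomials in variables $u_\alpha$, indexed by multi-indices with $|\alpha|\geq1$. We also write $u_i,u_{ij},\dots$ for these variables. For $P\in\cR$ and a smooth function $u$, let $P(u)$ be the function obtained by substituting $\partial^\alpha u$ for $u_\alpha$. Set
\[
\ell(P)=\E^\circ[P(u)(0)].
\]
Let $D_j$ be the derivation of $\cR$ with $D_ju_\alpha=u_{\alpha+e_j}$, and let $D_e=\sum_j(e\cdot e_j)D_j$ for $e\in\R^d$. For $P,Q\in\cR$ define
\[
\delta_QP=\sum_\alpha(D^\alpha Q)\frac{\partial P}{\partial u_\alpha},\qquad
[P,Q]=\delta_PQ-\delta_QP,\qquad
\rho(Q)P=QP+\delta_QP .
\]
Thus $e^u(\rho(Q)P)(u)$ is the first variation of $e^uP(u)$ when $u$ is perturbed in the direction $Q(u)$. The derivations $\delta_Q$ commute with the $D_j$. Checking on the variables gives $\delta_P\delta_Q-\delta_Q\delta_P=\delta_{[P,Q]}$, and hence
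\begin{equation}\label{eq:rep}
\rho(P)\rho(Q)-\rho(Q)\rho(P)=\rho([P,Q]).
\end{equation}

For $L\in\cL$, let $k_L$ be the translate of $w(y)e^{iL\cdot y}/\widehat w(L)$ for which $\int y\,k_L(y)\,dy$ is purely imaginary. Note that $\int k_L=1$. Put
\[
T_{s,L}h(x)=\Big|\int h(x-sy)k_L(y)\,dy\Big|,\qquad s\in\R .
\]
For $s>0$ this is the layer with $\gamma=(s,L/s)$, up to a translation and the factor $|\widehat w(L)|$. If $h$ is smooth and positive, then $T_{s,L}h(x)$ is smooth and positive near $s=0$, locally uniformly in $x$. Each $\partial^\alpha h/h$ is a polynomial in the derivatives of $\log h$, so the same is true of the Taylor coefficients in $s$ of $T_{s,L}h/h$, whose constant term is $1$. Writing $P\langle h\rangle=h\,P(\log h)$, we can therefore define linear maps $\tau_{n,L}:\cR\to\cR$ by
\begin{equation}\label{eq:tau}
\frac1{n!}\,\partial_s^n\big|_{s=0}\,P\langle T_{s,L}h\rangle=(\tau_{n,L}P)\langle h\rangle .
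\end{equation}
Let $\cV$ be the smallest subspace of $\cR$ that contains $1$ and is invariant under all $\tau_{n,L}$ with $n\ge0$ and $L\in\cL$.

\begin{lemma}\label{lem:taylor}
We have $\ell=\ell'$ on $\cV$.
\end{lemma}

\begin{proof}
Fix $L_1,\dots,L_m\in\cL$ and let
\[
\Phi(s_1,\dots,s_m)=T_{s_m,L_m}\cdots T_{s_1,L_1}f(0).
\]
By homogeneity, for positive $s_i$ the moment of $F$ along the path $((s_i,L_i/s_i))_{i\le m}$ equals $\lambda\prod_i|\widehat w(L_i)|\cdot\E^\circ\Phi(s)$. So by \eqref{eq:equalF}, $\E^\circ\Phi(s)$ is the same for $M$ and $M'$ when all $s_i\in\{2^{-j}:j\geq j_0\}$. Almost surely $\Phi$ is smooth near the origin. Applying \eqref{eq:tau} to $s_m,\dots,s_1$ in turn shows that its Taylor coefficient at $s_1^{n_1}\cdots s_m^{n_m}$ is
\[
(\tau_{n_1,L_1}\cdots\tau_{n_m,L_m}1)(u)(0).
\]

We must justify taking expectations. Fix $s$ and $n\geq1$. For a large closed ball $\Omega$, the map $\mathcal U(h)=T_{s_m,L_m}\cdots T_{s_1,L_1}h(0)$ is Lipschitz on $C(\Omega)$. It is smooth near $h=1$, since every modulus is then evaluated near $1$. If $\mathcal U_n$ is its Taylor polynomial of degree $n$ at $1$, then
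\[
|\mathcal U(h)-\mathcal U_n(h)|\leq C\|h-1\|_\infty^{n+1}\quad\text{for all }h\in C(\Omega).
\]
Indeed, this is Taylor's theorem near $1$, and away from $1$ it follows from the growth bounds on $\mathcal U$ and $\mathcal U_n$. Now $\Phi(\epsilon s)=\mathcal U(f(\epsilon\,\cdot))$ and $f(0)=1$. Insert the Taylor expansion of $f$ into $\mathcal U_n$. It follows that for $0<\epsilon\leq1$, $\Phi(\epsilon s)$ differs from a polynomial of degree at most $n$ in $\epsilon$ by at most
\[
C\epsilon^{n+1}\|f\|_{C^{n+1}(\Omega)}^{n+1},
\]
with $C$ deterministic. That polynomial must be the Taylor polynomial of $\epsilon\mapsto\Phi(\epsilon s)$. The bound is $\mathbb P^\circ$-integrable, so
\[
\E^\circ\Phi(\epsilon s)=\sum_{n_1+\dots+n_m\leq n}\ \prod_i(\epsilon s_i)^{n_i}\ \ell(\tau_{n_1,L_1}\cdots\tau_{n_m,L_m}1)+\mathcal O(\epsilon^{n+1}).
\]
Let $\epsilon\to0$ through powers of $2$. The coefficient of each power of $\epsilon$ is a polynomial in $s$, and it is the same for $M$ and $M'$ on a product of infinite sets. Hence the coefficients of these polynomials agree.
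\end{proof}

Define $\g=\{Q\in\cR:\rho(Q)\cV\subset\cV\}$. This is a vector space, it is closed under brackets by \eqref{eq:rep}, and $\g\subset\cV$ because $\rho(Q)1=Q$.

\begin{lemma}\label{lem:generators}
The space $\g$ contains $1$, $u_{ij}$, and $u_iu_j$ for all $i,j$.
\end{lemma}

\begin{proof}
The map $\rho(1)$ is the identity. Let $b=-\nabla\kappa(L)$ and $C=-\nabla^2\log\widehat w(L)$, so that $\operatorname{Re}C=-\nabla^2\kappa(L)$. Then $\int yk_L=ib$ and $\int yy^Tk_L=C-bb^T$. For a smooth function $h=e^u$,
\[
\frac1{h(x)}\int h(x-sy)k_L(y)\,dy=1-is\,b\cdot\nabla u+\frac{s^2}2\sum_{i,j}(C_{ij}-b_ib_j)(u_{ij}+u_iu_j)+\mathcal O(s^3).
\]
In the logarithm of the modulus, the imaginary linear term contributes $\frac{s^2}2(b\cdot\nabla u)^2$. Thus $\log T_{s,L}h=u+s^2q_L+\mathcal O(s^3)$, with $q_L$ as in \eqref{eq:q}. Consequently $\tau_{2,L}=\rho(q_L)$, so $q_L\in\g$. By admissibility, the span of the $q_L$ contains every $u_{ij}+u_iu_j$ and every $u_{ij}$.
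\end{proof}

\subsection{The Lie Algebra of the Two Heat Flows}

Let $\cR_{\geq2}$ be the ring of polynomials in the $u_\alpha$ with $|\alpha|\geq2$. Call a polynomial even or odd according to its parity under $u_\alpha\mapsto(-1)^{|\alpha|}u_\alpha$. Put
\[
v=u_{11},\qquad z=u_{111}=D_1v .
\]

\begin{lemma}\label{lem:algebra}
For every even $P\in\cR_{\geq2}$ there is an $n$ such that $v^az^{2b}P\in\g$ for all integers $a,b\geq n$.
\end{lemma}

The proof rests on an identity that turns brackets into products. All of our derivations extend to $\widetilde\cR=\cR[v^{-1},z^{-1}]$. For $r\geq3$, let $\widetilde\cR_r$ be the subring that involves only the $u_\alpha$ with $|\alpha|\leq r$. For a bilinear map $\cB$ and an element $\theta$, set
\[
(\Delta_\theta\cB)(A,B)=\cB(\theta A,B)-\cB(A,\theta B).
\]
We say that $\cB$ has \emph{order at most $n$} if it is a finite sum of terms
\begin{equation}\label{eq:term}
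C\,(X_1\cdots X_kA)\,(X_{k+1}\cdots X_{k+l}B),\qquad k+l\leq n,
\end{equation}
where $C\in\widetilde\cR$ and the $X_i$ are derivations of $\widetilde\cR$. By the Leibniz rule, $\Delta_\theta$ lowers the order by one and annihilates maps of order zero. Applying $\Delta_{\theta_1}\cdots\Delta_{\theta_{k+l}}$ to \eqref{eq:term} gives
\begin{equation}\label{eq:symbol}
(-1)^l\,CAB\sum_{\sigma}\prod_{i=1}^{k+l}X_i\theta_{\sigma(i)},
\end{equation}
where $\sigma$ runs over all permutations, because each $\theta_i$ must receive exactly one derivation.

\begin{lemma}\label{lem:symbol}
Let $K\geq r+3$, $e\in\R^d$, $Q=(D_e^Ku)^2$, and $\cB(A,B)=[A,[B,Q]]$. For all $A,B,\theta_1,\dots,\theta_{2K}\in\widetilde\cR_r$,
\[
(\Delta_{\theta_1}\cdots\Delta_{\theta_{2K}}\cB)(A,B)=2(-1)^K(2K)!\;AB\prod_{i=1}^{2K}D_e\theta_i .
\]
\end{lemma}

\begin{proof}
Since $\delta_BQ=2(D_e^Ku)D_e^KB$, we have
\[
\cB(A,B)=2(D_e^KA)(D_e^KB)+2(D_e^Ku)D_e^K\delta_AB-\delta_A\delta_QB-\delta_{\delta_BQ}A+\delta_{\delta_QB}A .
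\]
We bound the orders of the last four terms on $\widetilde\cR_r\times\widetilde\cR_r$. The map $\delta_AB$ has order at most $r+1$, so the second term has order at most $K+r+1$. The element $\delta_QB$ involves only variables with $|\alpha|\leq K+r$. Hence the third term puts at most $K+r$ derivations on $A$ and two on $B$. The fourth puts one on $A$ and at most $K+r$ on $B$. The fifth puts one on $A$ and at most $r+1$ on $B$. All four have order at most $K+r+2<2K$, so they are annihilated. Now apply \eqref{eq:symbol} to the first term.
\end{proof}

\begin{proof}[The proof of Lemma \ref{lem:algebra}]
By Lemma \ref{lem:generators}, $\g$ contains $D_e^2u$ and $(D_eu)^2$. Since
\[
[D_e^2u,(D_e^Ku)^2]=-2(D_e^{K+1}u)^2,
\]
it contains $(D_e^Ku)^2$ for all $K\geq1$. Lemma \ref{lem:symbol} thus gives the following rule, for $A,B,\theta_i\in\widetilde\cR_r$ and $K\geq r+3$:
\begin{equation}\label{eq:rule}
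\text{if }A\prod_{i\in I}\theta_i\in\g\text{ and }B\prod_{i\in I}\theta_i\in\g\text{ for all }I\subset\{1,\dots,2K\},\text{ then }AB\prod_{i=1}^{2K}D_e\theta_i\in\g .
\end{equation}
Let $\cW$ be the set of $P\in\widetilde\cR$ for which there is an $n$ with $v^az^{2b}P\in\g$ for all $a,b\geq n$. It is a vector space that is stable under multiplication by $v^{\pm1}$ and $z^{\pm2}$.

\smallskip
\emph{Step 1: $\cW$ contains $1$ and all $u_{ij}$.}
The map $\Gamma_{ij}P=[u_iu_j,P]=\delta_{u_iu_j}P-u_iD_jP-u_jD_iP$ preserves $\g$. It is a derivation of $\cR$, and $\Gamma_{ij}u_{kl}=u_{ik}u_{jl}+u_{il}u_{jk}$. From $\Gamma_{11}v^a=2av^{a+1}$ and $1,v\in\g$ we get $\R[v]\subset\g$. For $a\geq1$,
\begin{gather*}
\Gamma_{1j}v^a=2av^au_{1j},\qquad \Gamma_{ij}v^{a+1}=2(a+1)v^au_{1i}u_{1j},\\
\Gamma_{1i}(v^au_{1j})=(2a+1)v^au_{1i}u_{1j}+v^{a+1}u_{ij}.
\end{gather*}
Hence $v^au_{ij}\in\g$ for $a\geq2$. Apply \eqref{eq:rule} with $r=3$, $e=e_1$, all $\theta_i=v$, $B=1$, and $A=v^a$ or $A=v^au_{ij}$. We obtain $v^az^{2K}\in\g$ and $v^az^{2K}u_{ij}\in\g$ for all $a\geq2$ and $K\geq6$.

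\smallskip
\emph{Step 2: $\cW$ is closed under products.}
Let $P_1,P_2\in\cW\cap\widetilde\cR_r$, with a common threshold $n$, and let $K=r+3$. Apply \eqref{eq:rule} with $e=e_1$, all $\theta_i=v$, $A=v^az^{2b}P_1$, and $B=v^nz^{2n}P_2$. This gives $v^{a+n}z^{2(b+n+K)}P_1P_2\in\g$ for all $a,b\geq n$.

\smallskip
\emph{Step 3: if $P\in\cW$, then $zD_jP\in\cW$.}
Let $P\in\widetilde\cR_r$, let $K=r+3$, and let $n$ be a threshold for both $1$ and $P$. Apply \eqref{eq:rule} with $\theta_1=\dots=\theta_{2K-1}=v$, $\theta_{2K}=P$, $A=v^az^{2b}$, and $B=v^nz^{2n}$, where $a,b\geq n$. It shows that
\[
(D_ev)^{2K-1}D_eP\in\cW\quad\text{for every }e\in\R^d .
\]
Take $e=e_1+\epsilon e_j$. This is a polynomial in $\epsilon$ with values in $\cW$, so its coefficients lie in $\cW$. Dividing the first two coefficients by $z^{2K-2}$ gives
\[
zD_1P\in\cW,\qquad zD_jP+(2K-1)(D_jv)(D_1P)\in\cW .
\]
The case $P=v$ shows that $zD_jv\in\cW$. By Step 2, $(D_jv)(D_1P)=z^{-2}(zD_jv)(zD_1P)\in\cW$. Subtracting, we get $zD_jP\in\cW$.

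\smallskip
\emph{Step 4: conclusion.}
Step 3 says that $D_j\cW\subset z^{-1}\cW=z\cW$. In particular $D_jz=\frac12z^{-1}D_j(z^2)\in\cW$. For $P\in\cW$ we then have $D_j(zP)=PD_jz+zD_jP\in\cW$, so $D_j(z\cW)\subset\cW$. Starting from Step 1, induction on $|\alpha|\geq2$ gives $u_\alpha\in\cW$ for even $|\alpha|$ and $u_\alpha\in z\cW$ for odd $|\alpha|$. By Step 2, the even elements of $\cR_{\geq2}$ lie in $\cW$ and the odd elements lie in $z\cW$.
\end{proof}

\begin{lemma}\label{lem:odd}
Suppose that $d=1$ and $w$ is not even. For every odd $P\in\cR_{\geq2}$ there is an $n$ such that $v^az^{2b}P\in\cV$ for all $a,b\geq n$.
\end{lemma}

\begin{proof}
Let $k$ be the least odd integer with $\int t^kw\neq0$. It exists because $w$ has compact support, and $k\geq3$ because $w$ is centered. For positive $h$, the first odd term in the Taylor series of $T_{s,0}h$ is a nonzero multiple of $s^kh^{(k)}$. Hence $\tau_{k,0}$ is a nonzero multiple of $\rho(Q)$, where $Q(\log h)=h^{(k)}/h$. Here $Q$ is $D_1^ku$ plus a polynomial in lower derivatives.

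For $B\in\R[v]$ we have $\rho(Q)B=QB+(D_1^2Q)\,\partial B/\partial v$. Therefore, for such $B$,
\[
\cB(A,B):=\rho(A)\rho(Q)B=(D_1^{k+2}A)\frac{\partial B}{\partial v}+\text{terms of order at most }k+2 .
\]
By \eqref{eq:symbol}, $(\Delta_v^{k+3}\cB)(A,1)=-(k+3)!\,z^{k+2}A$. Moreover $\cB(A,B)\in\cV$ whenever $A\in\g$, because $\R[v]\subset\cV$. By Step 4 above, $P/z\in\cW$. Taking $A=v^az^{2b}P/z$ with $a,b$ large gives $v^az^{2b+k+1}P\in\cV$, and $k+1$ is even.
\end{proof}

\subsection{Recovery of the Law}

\begin{lemma}\label{lem:remove}
Let $P\in\cR_{\geq2}$ have no constant term, and suppose that $v^az^{2b}P\in\cV$ for all $a,b\geq n$. Then $\ell(P)=\ell'(P)$.
\end{lemma}

\begin{proof}
We evaluate all polynomials at the derivatives of $u$ at $0$. Let $\bar y=y_1-\int y_1\,d\pi$. Then $1+v=\int\bar y^2d\pi$ and $z=\int\bar y^3d\pi$. By \eqref{eq:mean} and Jensen's inequality, $\E^\circ\int|\bar y|^kd\pi\leq(Ck)^{k/2}$ for $k\geq1$. By H\"older's inequality,
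\[
(1+v)^k\leq\int\bar y^{2k}d\pi,\qquad z^{2k}\leq(1+v)^{2k-1}\int\bar y^{2k+2}d\pi .
\]
So $|v|$ has a finite exponential moment, and for each $R$ so does $z^2$ on the event $\{|v|\leq R\}$. By the Cauchy--Schwarz inequality, this remains true after weighting by the absolute value of any element of $\cR$.

Let $\sigma$ be the difference of the laws of $(\partial^\alpha u(0))_{|\alpha|\geq2}$ and $(\partial^\alpha u'(0))_{|\alpha|\geq2}$ under the two weighted measures. By Lemma \ref{lem:taylor}, $\int v^az^{2b}P\,d\sigma=0$ for $a,b\geq n$. We use twice the fact that a finite signed measure on $\R$ is zero if all its moments vanish and its total variation has an exponential moment.

First, for each $b\geq n$, the image of $v^nz^{2b}P\,\sigma$ under $v$ is zero. Let $\chi_R$ be the indicator of $\{1/R\leq|v|\leq R\}$. Integrating $v^{-n}\chi_R$ gives $\int\chi_Rz^{2b}P\,d\sigma=0$ for all $b\geq n$. Second, it follows that the image of $\chi_Rz^{2n}P\,\sigma$ under $z^2$ is zero. Hence $\int_{\{|z|\geq1/R\}}\chi_RP\,d\sigma=0$, and letting $R\to\infty$ gives $\int_{\{vz\neq0\}}P\,d\sigma=0$. By Lemma \ref{lem:direction}, on $\{vz=0\}$ both fields are almost surely constant, and there $P=0$.
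\end{proof}

\begin{proof}[The proof of Theorem \ref{thm:main}]
By Lemmas \ref{lem:algebra} and \ref{lem:remove}, and since $\ell(1)=\ell'(1)=1$, the functionals $\ell$ and $\ell'$ agree on the even part of $\cR_{\geq2}$. If $d=1$ and $w$ is not even, they also agree on the odd part by Lemma \ref{lem:odd}. In all other cases, we now replace $M,M'$ by $M^\sym,M'^{\,\sym}$. Reflection fixes $F(0)$ and multiplies $\partial^\alpha u(0)$ by $(-1)^{|\alpha|}$, so this leaves $\ell,\ell'$ unchanged on even polynomials and makes them vanish on odd ones. Either way $\ell=\ell'$ on $\cR_{\geq2}$, and it remains to deduce that $M\approx M'$.

Let $\bar\pi$ be the translate of $\pi$ with mean zero. Its moments are polynomials in the cumulants of $\pi$ of order at least two, so they are given by elements of $\cR_{\geq2}$. Let $Z_1,Z_2,\dots$ be conditionally i.i.d.\ with law $\bar\pi$. Their joint moments under $\mathbb P^\circ$ are values of $\ell$ on $\cR_{\geq2}$. By \eqref{eq:mean} each $Z_i$ has exponential moments, so these values determine the law of the sequence. The empirical measures of the sequence converge almost surely to $\bar\pi$. Hence $\bar\pi$ and $\bar\pi'$ have the same law.

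Finally, let $c=\int y\,d\pi$. By \eqref{eq:pi},
\[
\frac1k\Big(\frac{k^2}2-\log\int e^{ky_j}\,\bar\pi(dy)\Big)=c_j-\frac{u(ke_j)-u(0)}k .
\]
By \eqref{eq:sublinear} and absolute continuity, the right side tends to $c_j$ in $\mathbb P^\circ$-probability. So the law of $\bar\pi$ determines the joint law of $(\bar\pi,c)$, and thus the law of $\pi$. By \eqref{eq:recover}, $M\approx M'$.
\end{proof}

\section{Proof of Theorem \ref{thm:points}}
\label{app:points}

Suppose that $X\approx X'$ are stationary with finite intensity, and let $\psi\geq0$ be a measurable functional.

Assume first that both are simple point processes. Set $\Psi(\mu)=c\,\psi(\nu)$ if $\mu=c\nu$ with $c>0$ and $\nu$ a nonzero simple counting measure, and set $\Psi(\mu)=0$ otherwise. Here $c$ is the mass of any atom of $\mu$, so $\Psi$ is well defined, measurable, and homogeneous. Thus the laws of $X$ and $X'$ agree away from the zero measure, and therefore they agree.

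Next let $\Lambda(\mu)=\limsup_{n}(2n)^{-d}\mu([-n,n]^d)$. Set $\Psi(\mu)=\Lambda(\mu)\psi(\mu/\Lambda(\mu))$ when $0<\Lambda(\mu)<\infty$, and $\Psi(\mu)=0$ otherwise. This choice shows that
\begin{equation}\label{eq:density}
\text{if }X\approx X'\text{ and }\Lambda(X)=\Lambda(X')=\lambda\in(0,\infty)\text{ almost surely, then }X=_dX' .
\end{equation}

Apply these observations to $M^\sym,M'^{\,\sym}$, or to $M,M'$ when $d=1$ and $w$ is not even. The first gives (a). For (b), the case $\lambda=0$ is trivial, and otherwise the ergodic theorem \cite[Section 12.2]{DVJ} verifies the hypothesis of \eqref{eq:density}. Since distinct ergodic laws are mutually singular, $M^\sym=_dM'^{\,\sym}$ forces $M'=_dM$ or $M'=_d\check M$. \qed

\section{Proof of Theorem \ref{thm:signed}}

Let $r$ be the radius of the support of $w$, and let $\Omega_s$ be the open ball of radius $rs/2$ about the origin.

\begin{lemma}\label{lem:independent}
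Let $Z$ be a signed measure with locally finite support. If $w_s\ast Z$ vanishes on a nonempty open set $O\subset\Omega_s$, then $Z$ has no atom in $\Omega_s$.
\end{lemma}

\begin{proof}
Write $Z=\sum_jc_j\delta_{t_j}$ with distinct $t_j$ and nonzero $c_j$, and let $B_j$ be the open ball of radius $rs$ about $t_j$. Shrink $O$ to a ball that meets no $\partial B_j$. The finite set $J=\{j:O\subset B_j\}$ contains every $j$ with $t_j\in\Omega_s$. Suppose $J\neq\emptyset$. The sum $\sum_{j\in J}c_jw_s(\cdot-t_j)$ is analytic on the convex set $C=\bigcap_{j\in J}B_j$ and vanishes on $O$, so it vanishes on $C$.

Some point $x\in\partial C$ lies on exactly one sphere $\partial B_i$ with $i\in J$. For $d=1$ either endpoint will do, and for $d\geq2$ the pairwise intersections of the spheres have zero surface measure. The sum over $J\setminus\{i\}$ is analytic near $x$. On $C$ it equals $-c_iw_s(\cdot-t_i)$, all of whose derivatives vanish at $x$. So it vanishes near $x$, which contradicts the positivity of $w_s(\cdot-t_i)$ on $C$.
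\end{proof}

For $s=2^j$, the fields $G_s=|w_s\ast Y|$ and $G_s'=|w_s\ast Y'|$ are nonnegative, continuous, and ergodic, and they have the same moments along paths in $\cG$. By Proposition \ref{prop:windows} and Theorem \ref{thm:points}(b), $G_s'=_dG_s$ or $G_s'=_d\check G_s$. After replacing $Y$ by $\check Y$ if necessary, the first alternative holds for an unbounded set of $s$.

For such an $s$, couple $Y$ and $Y'$ so that $G_s=G_s'$, by sampling each conditionally on this common field. Then
\[
\big(w_s\ast(Y-Y')\big)\big(w_s\ast(Y+Y')\big)\equiv0 .
\]
Both factors are continuous, so one of them vanishes on a nonempty open subset of $\Omega_s$. By Lemma \ref{lem:independent}, almost surely $Y'=Y$ on $\Omega_s$ or $Y'=-Y$ on $\Omega_s$. If $\eta$ is an independent uniform sign, the restrictions of $\eta Y$ and $\eta Y'$ to $\Omega_s$ therefore have the same law. Letting $s\to\infty$ gives $\eta Y=_d\eta Y'$. By ergodicity, $Y'=_dY$ or $Y'=_d-Y$. \qed

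\section{Proof of Theorem \ref{thm:two}}

The windows in question form a closed subset of a Fr\'echet space, and hence a Baire space. For real $f\in C_c^\infty(\R^d)$ and $\epsilon>0$, let $O(f,\epsilon)$ be the set of windows for which some scalar multiple of a translate of some $g_{\gamma'}\ast w_s$ is at $L^1$ distance less than $\epsilon$ from $f$. This set is open.

To prove density, fix a window $\omega$ that is positive on $(0,1)^d$, and an integer $n\geq1$. Such windows are dense. Choose $s'$ and $t_0$ so that $h(t)=f(s't-t_0)$ is supported in $(0,1)^d$. Choose $s<s'/2$ with $\|\omega_s\ast f-f\|_1<\epsilon$. For large $K$, the function
\[
w(t)=\omega(t)+2K^{-n-1}h(t)\cos(Kt_1)
\]
is nonnegative, and it tends to $\omega$ in $C^n$ as $K\to\infty$. Its integral tends to one, so we may ignore normalization. With $\gamma'=(s',Ke_1/s')$ and $h_s=s^{-d}h(\cdot/s)$,
\begin{align*}
(s')^dg_{\gamma'}(t)&=K^{-n-1}f(t-t_0)\big(1+e^{2iKt_1/s'}\big)+\omega(t/s')e^{iKt_1/s'},\\
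w_s(t)&=\omega_s(t)+K^{-n-1}h_s(t)\big(e^{iKt_1/s}+e^{-iKt_1/s}\big).
\end{align*}
If $a,b\in C_c^\infty$ and $\mu\neq\nu$ are real, integration by parts shows that $\|(ae^{iK\mu t_1})\ast(be^{iK\nu t_1})\|_1$ decays faster than any power of $K$. The sets $\{0,1/s',2/s'\}$ and $\{0,\pm1/s\}$ meet only at $0$. Hence
\[
K^{n+1}(s')^d\,g_{\gamma'}\ast w_s\longrightarrow(\omega_s\ast f)(\cdot-t_0)\quad\text{in }L^1,
\]
so $w\in O(f,\epsilon)$ for large $K$. Since $n$ was arbitrary, $O(f,\epsilon)$ is dense.

Let $w$ lie in $O(f,1/k)$ for all $k\geq1$ and all $f$ in a countable $L^1$-dense family. Since $M\geq0$, we have $SM((s,0),\gamma')=\E|(g_{\gamma'}\ast w_s)\ast M(0)|$. The map $f\mapsto\E|f\ast M(0)|$ is translation invariant and Lipschitz on $L^1$. Therefore $\E|\int f\,dM|=\E|\int f\,dM'|$ for every real $f\in L^1$.

We now use \cite[Theorem 2]{MSS}: if integrable random vectors satisfy $\E|a\cdot X|=\E|a\cdot X'|$ for all $a$, then $\E H(X)=\E H(X')$ for every nonnegative, measurable, even $H$ that is homogeneous of degree one. Apply it to
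\[
X=\Big(\int\varphi\,dM,\int h_1\varphi\,dM,\dots,\int h_k\varphi\,dM\Big),\qquad H(x)=|x_0|\,\psi(x_1/x_0,\dots,x_k/x_0),
\]
where the $h_i$ are bounded and continuous, $\psi\geq0$ is measurable, and $H=0$ when $x_0=0$. The intensities agree, and if they are positive we conclude that the measures $\pi,\pi'$ of \eqref{eq:pi} have the same law under the weighted probabilities. By \eqref{eq:recover}, $M\approx M'$. The last assertion follows as in Appendix \ref{app:points}. \qed

\section{Proof of Theorem \ref{thm:synthesis}}

Let $\lambda$ be the intensity of $M$ and $\beta=\E|w\ast M(0)|^2$. The case $\lambda=0$ is immediate, so assume $\lambda>0$. By \eqref{eq:energy} and stationarity, $\sup_n\E M_n(B)^2<\infty$ for every bounded $B$. Thus $(M_n)$ is tight \cite[Section 11.1]{DVJ}. Let $M'$ be a subsequential limit, which is stationary. It suffices to prove that $X=M^\sym$ and $X'=M'^{\,\sym}$ have the same law.

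The functional $\mu\mapsto U[\bg]\mu(0)$ is vaguely continuous and bounded by $C\mu(B)$ for a ball $B$. By uniform integrability, $SM'=SM$ along paths in $\cG$, so $X\approx X'$ by Theorem \ref{thm:main}. Fatou's lemma gives $\E|w\ast M'(0)|^2\leq\beta$. This second moment is unchanged by reflection of a stationary measure, since it is the integral of the autocorrelation of $w$, an even function, against the reduced second moment measure.

Let
\[
\Theta(\mu)=\limsup_{n\to\infty}\,(2n)^{-d}\int_{[-n,n]^d}|w\ast\mu|^2 ,
\]
and let $\Lambda$ be as in Appendix \ref{app:points}. By the ergodic theorem, $\Lambda(X)=\lambda$ and $\Theta(X)=\beta$ almost surely, while $\E\Lambda(X')=\lambda$ and $\E\Theta(X')\leq\beta$. The functional $\Lambda\cdot\mathbf 1\{\lambda^2\Theta\neq\beta\Lambda^2\}$ is homogeneous and vanishes almost surely at $X$, so it vanishes almost surely at $X'$. Hence
\[
\beta\,\E[\Lambda(X')^2]\leq\lambda^2\,\E\Theta(X')\leq\beta\lambda^2 .
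\]
Thus $\Lambda(X')$ has variance zero, and \eqref{eq:density} gives $X=_dX'$. \qed

\end{document}
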